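# Generic apocalypses in low-rank tensor optimization: a curvature criterion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A descent method on a set of bounded rank can converge to a nonstationary point while its stationarity measure tends to zero. This event is called an *apocalypse*, and one may hope that random initialization prevents it. We prove that it does not for tensors of any order $d\ge3$, in the Tucker, hierarchical, tensor-train and canonical formats. On a weighted approximation problem whose only stationary point is its global minimizer, randomly initialized P²GD follows an apocalypse with probability exponentially close to one. The condition number can be any number above $(d-1)/(d-2)$. For the gradient flow, we locate the exact threshold at which the limiting probability of failure jumps from zero to one. The cause is geometric. For semialgebraic cones that are smooth away from the apex, we give a necessary and sufficient curvature condition for the apex to attract a set of positive measure under some strongly convex cost.

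**Keywords:** low-rank optimization, tensor formats, apocalypse, random initialization, gradient flow, second fundamental form.

# Chapter 1. Introduction

Tensors of order $d$ represent multiway data, many-body quantum states and functions of many variables. Their $n^d$ entries can rarely be stored, so computations are restricted to a set $C$ of tensors of bounded rank [1]. Approximation problems and linear systems then take the form

$$\min_{X\in C}f(X).\tag{1.1}$$

The set $C$ is closed, but it has singular points, in particular where a rank drops. This work asks whether such points can capture a randomly initialized descent method.

## 1.1 Algorithmic landscape and research question

### 1.1.1 P²GD and its apocalypses

The method P²GD of Schneider and Uschmajew [2] moves along the projection of $-\nabla f$ onto the tangent cone and then truncates the rank. On the smooth part of $C$, it is Riemannian gradient descent. Levin, Kileel and Boumal [3] showed that it can follow an apocalypse on matrices, and Gao, Peng and Yuan [4] did the same for Tucker tensors. Both examples start from a diagonal point aligned with the cost function.

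### 1.1.2 Methods with guarantees

Projected gradient descent accumulates only at stationary points, on any closed set [5]. Rank-reduction mechanisms give the same guarantee to variants of P²GD for matrices [6] and tensors [7]. These methods need costlier projections or additional steps.

### 1.1.3 Random initialization

In smooth optimization, gradient descent avoids strict saddles from almost every initial point [8]. Hou, Li and Zhang [9] conjectured the analogue for rank-deficient limits in matrix approximation. They proved it for the gradient flow on positive-semidefinite matrices of rank $r$ and limits of rank $r-1$.

Tavier's thesis [10], which continues a manuscript of Olikier, points the other way. The singular symmetric $2\times2$ matrices form a double cone, and for a quadratic cost almost every trajectory on one nappe tends to the apex. In that example the minimizer lies on the other nappe, so it cannot be reached within the smooth part.

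### 1.1.4 Research question

The thesis asks whether apocalypses are marginal or structural. The results above suggest that the answer depends on the feasible set. We ask which geometric property decides it, and on which side the tensor formats lie.

## 1.2 Contributions

- **Failure with overwhelming probability.** For every format of order $d\ge3$, we give a strongly convex quadratic with a single stationary point on which P²GD, started from Gaussian factors, follows an apocalypse except with probability exponentially small in the mode size (Theorem 4.3).
- **A sharp threshold.** In a one-parameter family of these costs, the failure probability of the flow tends to zero or to one. The threshold depends on the order only (Theorem 4.4).
- **A curvature criterion.** On a semialgebraic cone that is smooth away from its apex, we characterize the gradients for which a strongly convex cost can have a basin of positive measure at the apex (Theorem 3.3). The sufficient condition extends to arbitrary semialgebraic sets (Theorem 3.2).
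- **Standard problems.** Open sets of apocalyptic trajectories occur for the discrete Poisson equation (Theorem 4.5) and for unweighted Tucker approximation (Theorem 4.6).

The tensor results use the fact that a descent direction can be invisible to second order from the smooth part. A related degeneracy of tensor parametrizations is observed in [11].

## 1.3 Structure

Chapter 2 fixes the setting. Chapter 3 proves the curvature criterion. Chapter 4 treats tensors, and only its last section depends on Chapter 3.

# Chapter 2. Preliminaries

## 2.1 Notations

Let $E$ be a Euclidean space and $C\subseteq E$ a closed set. Let $M\subseteq C$ be a smooth embedded submanifold that is open in $C$. Smooth means $C^\infty$, and all cost functions are smooth. We write $T_C(x)$ for the Bouligand tangent cone. For $x\in M$, $P_x$ is the orthogonal projector onto the tangent space and $N_M(x)$ is the normal space. Null sets refer to the volume of $M$. The letter $K$ denotes constants that may change from line to line.

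## 2.2 Stationarity and basins

The stationarity measure $s(x)$ is the norm of any projection of $-\nabla f(x)$ onto $T_C(x)$. The point $x$ is *stationary* if $s(x)=0$, that is, if $\langle\nabla f(x),v\rangle\ge0$ for all $v\in T_C(x)$. An *apocalypse* is a sequence $x_i\to x_*$ in $C$ with $s(x_i)\to0$ and $s(x_*)>0$ [3].

The continuous-time model of P²GD on $M$ is the gradient flow

$$\dot x=-P_x\nabla f(x).\tag{2.1}$$

**Definition 2.1 (Basin).** The basin $\mathcal B(x_*)$ is the set of points of $M$ whose trajectory stays in $M$ for all $t\ge0$ and converges to $x_*$.

Such a trajectory satisfies $\int_0^\infty s(x(t))^2\,dt=f(x(0))-f(x_*)<\infty$. If $x_*$ is not stationary, the trajectory therefore contains an apocalypse.

## 2.3 Curvature

For $\nu\in N_M(x)$, the second fundamental form is $\mathrm{II}_{x,\nu}(v):=\langle\nu,c''(0)\rangle$, where $c$ is any smooth curve in $M$ with $c(0)=x$ and $c'(0)=v$. The Riemannian Hessian is [12, Sec. 5.11]

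$$\operatorname{Hess}f(x)[v,v]=\nabla^2f(x)[v,v]-\mathrm{II}_{x,\nu}(v),\qquad \nu=-(I-P_x)\nabla f(x).\tag{2.2}$$

We use three classical facts [13], [14].

- **(F1)** A positive semialgebraic function of $u>0$ lies between $u^p$ and $u^{-p}$ for some $p\ge1$ and all small $u$.
- **(F2)** Smooth semialgebraic manifolds are analytic.
- **(F3)** If $h$ is analytic on a compact analytic submanifold of $E$, there is $\beta\in(0,1]$ such that $|h|\le\|\operatorname{grad}h\|^{1+\beta}$ wherever $|h|$ is small enough.

## 2.4 Tensor formats

We write $X_{(k)}$ for the $k$th unfolding of a tensor and $B^{[k]}$ for the action of a matrix $B$ on mode $k$. The product $(U_1,\dots,U_d)\cdot S$ applies $U_k$ to mode $k$ of $S$ for every $k$.

**Definition 2.2 (Format).** A format is a pair $M_0\subseteq C_0$ of nonempty subsets of $\mathbb R^{r_1\times\dots\times r_d}$, both invariant under invertible matrices acting on any mode, such that:

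- $C_0$ is closed, and $M_0$ is a smooth submanifold that is open in $C_0$;
- $\operatorname{rank}S_{(k)}=r_k$ for all $S\in M_0$ and all $k$.

Its feasible set is

$$C:=\{(U_1,\dots,U_d)\cdot S\mid S\in C_0,\ U_k\in\mathbb R^{n_k\times r_k}\},$$

and $M$ is the subset obtained with $S\in M_0$ and every $U_k$ of rank $r_k$.

The $U_k$ can be taken with orthonormal columns, so $C$ is a closed cone. Lemma 4.1, applied after permuting indices, shows that $M$ is a manifold that is open in $C$. Every $B^{[k]}$ maps $C$ into itself, and hence

$$\pm B^{[k]}X\in T_C(X)\qquad\text{for all }X\in C.\tag{2.3}$$

The definition covers the usual formats with admissible ranks.

- *Tucker:* $C_0$ is the whole core space.
- *Hierarchical Tucker:* $C_0$ is given by the rank bounds of the tree, and $M_0$ is the manifold where all of them are attained [15].
- *Canonical border rank at most $R$:* $M_0$ is the orbit of $\sum_{j\le R}e_j^{\otimes d}$ and $C_0$ is its closure.
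- *Tensor train:* $M_0$ is the orbit of $\sum e_{j_1}\otimes e_{(j_1,j_2)}\otimes\dots\otimes e_{j_{d-1}}$ and $C_0$ is its closure. The $U_k$ are the reshaped cores of the train.

In the last two cases, the orbit is a homogeneous semialgebraic set, hence a submanifold that is open in its closure.

## 2.5 The P²GD algorithm

A *truncation* is a map $\mathcal R:E\to C$ such that, for some $\Lambda\ge1$ and all $Y$ and $k$,

$$\|\mathcal R(Y)-Y\|\le\Lambda\operatorname{dist}(Y,C),\qquad \operatorname{im}\mathcal R(Y)_{(k)}\subseteq\operatorname{im}Y_{(k)}.\tag{2.4}$$

The metric projection satisfies (2.4) with $\Lambda=1$: projecting a nearest point onto the mode spaces of $Y$ keeps it in $C$, so cannot move it. The usual SVD-based truncations satisfy (2.4) with $\Lambda\le\sqrt{2d}$ [1].

At $X\in M$, P²GD sets $g:=-P_X\nabla f(X)$ and picks $\alpha\in[\underline\alpha,\bar\alpha]$. It shrinks $\alpha$ by a fixed factor until $X^+:=\mathcal R(X+\alpha g)$ satisfies

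$$f(X^+)\le f(X)-c\,\alpha\|g\|^2.\tag{2.5}$$

All iterates considered below lie in $M$.

# Chapter 3. Apocalypse analysis: a curvature criterion

In this chapter $M$ is semialgebraic and $x_*\in\overline M\setminus M$. We write $\delta(x):=\operatorname{dist}(x,\overline M\setminus M)$.

## 3.1 Stability of a trajectory

A trajectory attracts its neighbours if it contracts them much faster than it approaches the singular set. The proof adapts the transverse contraction argument of Hartman and Olech [16].

**Lemma 3.1.** *There is $p_0>0$, depending only on $M$ and $x_*$, with the following property. Let $\gamma:[0,\infty)\to M$ solve (2.1) and converge to $x_*$. Suppose that $c_0,\mu>0$ and $\lambda>p_0\mu$ satisfy, for all large $t$,*

$$\min\{\delta(\gamma),\|\dot\gamma\|\}\ge c_0e^{-\mu t},\qquad \operatorname{Hess}f(\gamma)[v,v]\ge\lambda\|v\|^2\quad\text{for all tangent }v\perp\dot\gamma.$$

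*Then $\mathcal B(x_*)$ has nonempty interior in $M$.*

*Proof.* After a shift of time, the hypotheses hold for all $t\ge0$, and $\|\gamma-x_*\|\le1/2$.

*Derivative bounds.* Let $M_1$ be the part of $M$ within distance one of $x_*$. Let $D$ denote the differential along $M$, extended by zero on the normal space. The sets $\{x\in M_1\mid\delta(x)\ge u\}$ are compact for $u>0$. By (F1), there is therefore $p\ge1$ such that

$$\|DP\|+\|D(DP)\|\le K\delta^{-p}\quad\text{on }M_1.$$

Put $g:=P\nabla f$, so that $H:=P\,Dg$ represents the Hessian. Where $g\neq0$, put $\Pi:=P-gg^\top/\|g\|^2$ and $J:=\Pi(H-\lambda I)\Pi$. The product rule gives

$$\|Dg\|\le K\delta^{-p},\qquad\|DJ\|\le K\delta^{-2p}/\|g\|.$$

By hypothesis, $J(\gamma(t))$ is positive semidefinite.

Set $p_0:=8(2p+1)$ and $r(t):=\varepsilon e^{-\lambda t/8}\le\varepsilon e^{-(2p+1)\mu t}$. Let $y$ be joined to $\gamma(t)$ by a curve in $M$ of length at most $r(t)$. If $\varepsilon$ is small enough, independently of $t$, we obtain successively

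$$\delta(y)\ge\tfrac12\delta(\gamma(t)),\qquad \|g(y)-g(\gamma(t))\|\le\tfrac12\|g(\gamma(t))\|,\qquad \|J(y)-J(\gamma(t))\|\le\tfrac\lambda2.\tag{3.1}$$

In particular, the Hessian at $y$ is at least $\lambda/2$ on tangent vectors orthogonal to $g(y)$.

*Contraction.* Consider the equation

$$\dot y=-a(t,y)g(y),\qquad a(t,y):=\|g(\gamma(t))\|^2/\|g(y)\|^2.$$

It is solved by $\gamma$, and $f(y(t))-f(\gamma(t))$ is constant along every solution. Take a curve of length less than $\varepsilon$ that starts at $\gamma(0)$ and lies in a level set of $f|_M$, and transport it by this equation. It remains in a level set, so its tangent vector $v$ remains orthogonal to $g$.

As long as its length is below $r(t)$, (3.1) gives $a\in[1/4,4]$ and

$$\frac{d}{dt}\|v\|^2=-2a\langle v,Hv\rangle\le-\frac\lambda4\|v\|^2.$$

The length therefore stays below $r(t)$. By (3.1), the curve stays in a compact subset of $\{y\in M\mid g(y)\ne0\}$ on bounded time intervals, so it exists for all time.

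Since $a\in[1/4,4]$, its points follow reparametrized trajectories of (2.1) that exist for all time and converge to $x_*$. Thus $\mathcal B(x_*)$ contains a neighbourhood of $\gamma(0)$ in its level set. The flow is transverse to this level set and preserves the basin, which proves the claim. ∎

## 3.2 A sufficient condition

**Theorem 3.2.** *Let $\theta$ be a unit vector, $\nu\in E$, $u_0>0$ and $K_0\in\mathbb R$. Suppose that, for $0<u\le u_0$, the point $x=x_*+u\theta$ satisfies*

$$x\in M,\qquad\nu\in N_M(x),\qquad \mathrm{II}_{x,\nu}(v)\le K_0\|v\|^2\quad\text{for all tangent }v.$$

*Then, for all large $\kappa$, the strongly convex quadratic*

$$f(x):=-\langle\nu,x\rangle+\tfrac12\langle\theta,x-x_*\rangle^2+\tfrac\kappa2\|(I-\theta\theta^\top)(x-x_*)\|^2$$

*satisfies $\nabla f(x_*)=-\nu$, and $\mathcal B(x_*)$ has nonempty interior.*

*Proof.* On the segment, $\nabla f=u\theta-\nu$. Hence $\gamma(t):=x_*+u_0e^{-t}\theta$ solves (2.1). By (F1), the first hypothesis of Lemma 3.1 holds with some $\mu$ independent of $\kappa$. By (2.2), the second holds with $\lambda=\kappa-K_0$. ∎

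## 3.3 The criterion for cones

**Theorem 3.3 (Curvature criterion).** *Let $C\ne\{0\}$ be a closed semialgebraic cone such that $M:=C\setminus\{0\}$ is a smooth manifold. For $\nu\in E$, the following are equivalent.*

*(a) For some smooth $f$ with $\nabla f(0)=-\nu$ and $\nabla^2f(0)\succ0$, the basin $\mathcal B(0)$ is not null.*

*(b) For some strongly convex quadratic $f$ with $\nabla f(0)=-\nu$, the basin $\mathcal B(0)$ has nonempty interior.*

*(c) There is $x\in M$ such that $\nu\in N_M(x)$ and $\mathrm{II}_{x,\nu}$ is negative semidefinite.*

The apex is nonstationary exactly when $\langle\nu,\cdot\rangle$ takes a positive value on $C$. Random initialization therefore protects the flow from apocalypses, for all strongly convex costs, if and only if no such $\nu$ satisfies (c).

The proof uses a singular change of time, as in [9], and a quotient of the kind used in [17]. It does not require the direction $x/\|x\|$ to converge.

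*Proof.* Theorem 3.2 with $K_0=0$ gives (c)⇒(b), and (b)⇒(a) is clear. Assume that (c) fails, and let $f$ satisfy $\nabla f(0)=-\nu$ and $\nabla^2f(0)\succ0$. We show that $\mathcal B(0)$ is null.

*Polar coordinates.* The unit vectors of $C$ form a compact manifold $\Sigma$, which is analytic by (F2). Write $x=\rho\theta$ with $\theta\in\Sigma$, and let $h(\theta):=\langle\nu,\theta\rangle$. Taylor's formula gives

$$f(\rho\theta)=f(0)-\rho h(\theta)+\rho^2q(\rho,\theta)$$

with $q$ smooth on $\mathbb R\times\Sigma$. Put $w:=2q+\rho\,\partial_\rho q$. There is $\mu>0$ such that $w\ge2\mu$ for small $\rho$. The flow reads

$$\dot\rho=h-\rho w,\qquad\dot\theta=\rho^{-1}\operatorname{grad}h-\operatorname{grad}_\theta q.\tag{3.2}$$

In the time $\tau:=\int_0^t\rho^{-1}$, it becomes the smooth system

$$\rho'=\rho h-\rho^2w,\qquad\theta'=\operatorname{grad}h-\rho\operatorname{grad}_\theta q.\tag{3.3}$$

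The compact set $Z:=\{h=0,\ \operatorname{grad}h=0\}$ consists of the $\theta$ with $\nu\in N_M(\theta)$. At these points, $\mathrm{II}_{\theta,\nu}$ is the Hessian of $\rho h(\theta)$, namely $0\oplus\operatorname{Hess}h$. Since (c) fails, $\operatorname{Hess}h$ has a positive eigenvalue at every point of $Z$.

In Steps 1 and 2, fix a trajectory in $\mathcal B(0)$. Along it, $\tau\to\infty$.

*Step 1: the direction approaches $Z$.* We have $h'=\|\operatorname{grad}h\|^2+o(1)$. Each regular value of $h$ is thus eventually crossed only upward. Regular values are dense, so $h$ converges. Its limit is zero because $\dot\rho=h+o(1)$ and $\rho$ converges.

Moreover, $\int_\tau^{\tau+1}\|\operatorname{grad}h\|^2\to0$, and the integrand is Lipschitz in $\tau$. Hence $\operatorname{grad}h\to0$ and $\operatorname{dist}(\theta,Z)\to0$.

*Step 2: the direction moves slowly.* Let $y:=h/\rho$. By (3.2), $\|\operatorname{grad}h\|\le\rho(\|\dot\theta\|+K)$. At late times, (F3) gives $|y|\le K\rho^\beta$ if $\|\dot\theta\|\le1$, and $|y|\le K\|\operatorname{grad}h\|^\beta\|\dot\theta\|$ otherwise. In both cases,

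$$|y|+y^2\le K\rho^\beta+o(1)\|\dot\theta\|^2.\tag{3.4}$$

The quotient $F:=(f(x)-f(0))/\rho^2=q-y$ is nonnegative, since $f$ decreases to $f(0)$. By (3.2) and (3.4), for large $t$,

$$\dot F=-\|\dot\theta\|^2+(y+\rho\,\partial_\rho q)(y-w)\le-\tfrac12\|\dot\theta\|^2+K\rho^\beta.\tag{3.5}$$

Since $\frac d{dt}\log\rho=y-w$, we eventually have $\frac d{dt}(F+\log\rho)\le-\mu$. Thus $\rho$ decays exponentially. Now (3.5) gives $\int\|\dot\theta\|^2dt<\infty$, and (3.4) gives $\int|y|\,dt<\infty$. Consequently,

$$\rho(t_2)\le Ke^{-\mu(t_2-t_1)}\rho(t_1)\qquad(t_2\ge t_1\ge0).$$

It follows that

$$\tau(t)\le\frac{K}{\mu\rho(t)},\qquad\tau(t+T)-\tau(t)\ge\frac{T}{K\rho(t)}.$$

For fixed $R>1$, the interval $[\tau,R\tau]$ therefore corresponds to a $t$-interval of bounded length. By the Cauchy–Schwarz inequality,

$$\operatorname{diam}\theta([\tau,R\tau])\to0\qquad(\tau\to\infty).\tag{3.6}$$

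*Step 3: few points remain near an equilibrium.* Let $\theta_0\in Z$. The linearization of (3.3) at $(0,\theta_0)$ is block triangular. Its eigenvalues are zero and those of $\operatorname{Hess}h(\theta_0)$.

Separating the positive eigenvalues from the others, choose local coordinates $(a,b)$ and $\eta>0$ such that the linear part is $(J_+a,J_-b)$, with

$$\langle a,J_+a\rangle\ge3\eta\|a\|^2,\qquad\langle b,J_-b\rangle\le\eta\|b\|^2.$$

Choose a coordinate ball $U$ on which the nonlinear part is $\eta$-Lipschitz. The difference $(\Delta a,\Delta b)$ of two solutions in $U$ satisfies

$$\big(\|\Delta a\|^2-\|\Delta b\|^2\big)'\ge4\eta\big(\|\Delta a\|^2-\|\Delta b\|^2\big).$$

If both remain in $U$ for a duration $T$ and $\Delta b(0)=0$, then $\|\Delta a(0)\|\le Ke^{-2\eta T}$. By Fubini's theorem, the points that remain in $U$ for a duration $T$ have volume at most $Ke^{-2\eta T}$.

Cover $\{0\}\times Z$ by finitely many such balls, with common constants $K$ and $\eta$ in this bound.

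*Step 4: conclusion.* Fix $\rho_0>0$, and let $K_1$ bound the absolute divergence of (3.3) on $[0,\rho_0]\times\Sigma$. Choose $R$ with $2\eta(R-1)>K_1$. Let $B_m$ be the set of initial points whose solution stays in $[0,\rho_0]\times\Sigma$ and lies in a single ball of the cover for all $\tau\in[m,Rm]$. Liouville's formula and Step 3 give

$$\operatorname{vol}(B_m)\le Ke^{K_1m-2\eta(R-1)m}\to0.$$

By Step 1 and (3.6), every point of $\mathcal B(0)$ with $\sup_t\rho\le\rho_0$ belongs to $B_m$ for all large $m$. By Fatou's lemma, these points form a null set. Let $\rho_0$ run through the integers. ∎

## 3.4 The rank-one formats

The criterion separates three cases.

1. *Rectangular matrices.* At $uv^\top$, the form is $2\dot u^\top\nu\,\dot v$. It is indefinite for every nonzero normal $\nu$, so (c) fails.
2. *Symmetric matrices.* At $\pm uu^\top$, normality means $\nu u=0$, and the form is $\pm2\dot u^\top\nu\,\dot u$. Thus (c) holds exactly when $\nu$ is singular and semidefinite, as in the example of [10].
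3. *Tensors of order $d\ge3$.* At $u_1\otimes\dots\otimes u_d$, take $\nu=b_1\otimes\dots\otimes b_d\neq0$ with $b_k\perp u_k$. Then $\langle\nu,\cdot\rangle$ vanishes to order $d$ along $M$, so the form is zero and (c) holds. The apex is not stationary because $\nu\in C$.

In the third case $M$ is connected. The next chapter shows that this mechanism operates at every rank and captures most initial points.

# Chapter 4. Apocalypses in tensor formats

Throughout this chapter, $d\ge3$. Sections 4.1–4.4 concern an arbitrary fixed format, with mode sizes $n_k>r_k$.

## 4.1 Coordinates and stationary points

Call the first $r_k$ indices of mode $k$ *leading* and the others *trailing*. For $S\in M_0$ and $F_k\in\mathbb R^{(n_k-r_k)\times r_k}$, set

$$\Psi(S,F):=\left(\begin{bmatrix}I\\F_1\end{bmatrix},\dots,\begin{bmatrix}I\\F_d\end{bmatrix}\right)\cdot S.$$

**Lemma 4.1.**

*(a) $\Psi$ is an embedding onto the set of tensors of $C$ whose leading block lies in $M_0$. This set is open in $C$, and $\Psi^{-1}$ extends smoothly to an ambient neighbourhood of it.*

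*(b) If $Y=D\Psi(S,F)[\dot S,\dot F]$, then $\|\dot S\|\le\|Y\|$ and $\|\dot F_k\|\le(1+\|F_k\|)\|Y\|/\sigma_{r_k}(S_{(k)})$.*

*(c) Let $A=b_1\otimes\dots\otimes b_d$, where each $b_k$ is a trailing basis vector. Let $\xi_k^\top$ be the corresponding row of $F_k$, and $\xi:=(\xi_1,\dots,\xi_d)$. At $X=\Psi(S,F)$,*

$$\langle A,X\rangle=\Phi(S,\xi):=\langle S,\xi_1\otimes\dots\otimes\xi_d\rangle,\qquad\|P_XA\|\le\sqrt d\,\|\xi\|^{d-1}.$$

*Proof.* The leading block $S$ of $X=(U_1,\dots,U_d)\cdot S'\in C$ lies in $C_0$. If it lies in $M_0$, the leading square block of every $U_k$ is invertible, so $X=\Psi(S,F)$ for some $F$. The block of $X$ that is trailing in mode $k$ only has unfolding $F_kS_{(k)}$. Multiplying by the pseudoinverse of $S_{(k)}$ recovers $F_k$, which proves (a). Differentiating these blocks proves (b).

The first formula in (c) is immediate. Let $\mathcal U_k:=\operatorname{im}X_{(k)}$, and let $a_k$ be the norm of the projection of $b_k$ onto $\mathcal U_k$. Then $a_k\le\|\xi_k\|$. By the product rule, the tangent space is contained in the orthogonal sum of $\bigotimes_j\mathcal U_j$ and the $d$ spaces obtained by replacing one $\mathcal U_k$ by $\mathcal U_k^\perp$. Hence

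$$\|P_XA\|^2\le\prod_ja_j^2+\sum_k(1-a_k^2)\prod_{j\ne k}a_j^2\le d\,\|\xi\|^{2(d-1)}.\qquad∎$$

**Lemma 4.2.** *Let $A=e_m^{\otimes d}$, and let $W$ multiply each entry of a tensor by a positive weight. Then $A\in C$, and $A$ is the only stationary point on $C$ of*

$$f(X):=\tfrac12\langle X-A,W(X-A)\rangle.\tag{4.1}$$

*Proof.* Applying rank-one matrices to a nonzero core shows that $\mathbb RA\subseteq C$. Let $X$ be stationary, and put $Y:=(I-e_me_m^\top)^{[k]}X$. By (2.3),

$$0=\langle W(X-A),Y\rangle=\langle WY,Y\rangle.$$

Thus $Y=0$ for every $k$, so $X\in\mathbb RA$. Stationarity along this line gives $X=A$. ∎

In particular, every monotone method that accumulates only at stationary points converges to $A$ from every initial point. This includes monotone projected gradient descent [5].

## 4.2 Failure of random initialization

Let all mode sizes equal $n$, and let $A:=e_n^{\otimes d}$. Fix positive numbers $w_0,\dots,w_d$ with

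$$w_0=1,\qquad w_1=1+\Delta.$$

In (4.1), give the weight $w_j$ to each entry that has exactly $j$ indices equal to $n$. Fix any $\bar S\in M_0$ and initialize at

$$X_0:=(U_1,\dots,U_d)\cdot\bar S,\qquad\text{the }U_k\text{ having independent }\mathcal N(0,1/n)\text{ entries}.\tag{4.2}$$

**Theorem 4.3 (Generic apocalypse).** *Suppose that $\Delta>1/(d-2)$. Run P²GD from (4.2) with any truncation, with $0<\underline\alpha\le\bar\alpha\le1/\max_jw_j$, and with $0<c<1/2$.*

*There are $K_1,c_1>0$, independent of $n$, such that the following holds with probability at least $1-K_1e^{-c_1n}$. All iterates lie in $M$, no backtracking occurs, and*

$$X_i\to0,\qquad s(X_i)\to0,\qquad s(0)=w_d>0.$$

*On the same event, $X_0\in\mathcal B(0)$.*

With $w_1=\dots=w_d$, the condition number of $f$ is $1+\Delta$, which can be any number above $(d-1)/(d-2)$.

*Proof.* Since $-\nabla f(0)=w_dA\in C=T_C(0)$, we have $s(0)=w_d$.

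*Step 1: reduction to a fixed dimension.* Let $\zeta_k^\top$ be the last row of $U_k$. Let $O_kR_k$ be the polar decomposition of the matrix formed by its other rows. Chernoff bounds for $\zeta_k$ and for the entries of $R_k^2$ show that, for each $\varepsilon>0$,

$$\|R_k-I\|\le\varepsilon,\qquad\|\zeta_k\|\le\varepsilon\qquad(k=1,\dots,d),$$

except with probability exponentially small in $n$.

Let $E_k\subseteq\mathbb R^n$ be spanned by $e_n$ and the columns of $O_k$, padded with a zero. The orthogonal projector onto $\bigotimes_kE_k$ maps $C$ into itself, commutes with $W$, and fixes $A$. At any $X\in M\cap\bigotimes_kE_k$, it preserves the tangent space and therefore commutes with $P_X$. Together with (2.4), this shows that the flow and the algorithm restrict to $\bigotimes_kE_k$.

We may thus assume that $n_k=r_k+1$ and $F_k=\xi_k^\top$. The initial coordinates are $S=(R_1,\dots,R_d)\cdot\bar S$ and $\xi_k=R_k^{-1}\zeta_k$. It suffices to prove the conclusions for all initial coordinates in a neighbourhood of $(\bar S,0)$. No constant below depends on $n$.

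*Step 2: one iteration.* Let $X=\rho\Psi(S,\xi)$, with $0<\rho\le1$ and $S$ in a fixed compact neighbourhood of $\bar S$ in $M_0$. Suppose that

$$\eta:=\|\xi\|+\|\xi\|^{d-2}/\rho$$

is small. Let $Q$ multiply each entry by its number of trailing indices. By (2.3), $X$ and $QX$ are tangent at $X$.

The part of $\Psi(S,\xi)$ of degree $j$ in $\xi$ is multiplied by $j$ under $Q$ and by $w_j$ under $W$. Hence $WX=X+\Delta QX+O(\rho\|\xi\|^2)$, and Lemma 4.1(c) gives

$$g=-X-\Delta QX+O(\rho\eta\|\xi\|).\tag{4.3}$$

In particular, $\|g\|$ is bounded above and below by positive multiples of $\rho$.

Put $\rho^+:=(1-\alpha)\rho$ and $\lambda:=1-\alpha\Delta/(1-\alpha)$. Since $\alpha\le1/(1+\Delta)$, we have $\lambda\in[0,1]$. Comparing terms of equal degree in $\xi$ yields

$$X+\alpha g=\rho^+\Psi(S,\lambda\xi)+O(\alpha\rho\eta\|\xi\|).$$

The first term on the right belongs to $C$. By (2.4), $X^+=X+\alpha g+e$ with $e=O(\alpha\rho\eta\|\xi\|)$. By Lemma 4.1(a),

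$$X^+=\rho^+\Psi(S^+,\xi^+),\qquad\|S^+-S\|+\|\xi^+-\lambda\xi\|\le K\alpha\eta\|\xi\|.\tag{4.4}$$

*Step 3: the first trial step is accepted.* Lemma 4.1(c) and (4.4) give

$$\langle A,X^+-X\rangle=O(\alpha\rho\|\xi\|^d),\qquad\langle A,g\rangle=\langle P_XA,g\rangle=O(\rho\|\xi\|^{d-1}).$$

Therefore $\langle A,e\rangle=O(\alpha\rho^2\eta)$. As $\nabla f(X)=WX-w_dA$, the same bound holds for $\langle\nabla f(X),e\rangle$. Using $\alpha\max_jw_j\le1$, we obtain

$$f(X^+)-f(X)\le\langle\nabla f(X),\alpha g+e\rangle+\tfrac12\max_jw_j\,\|\alpha g+e\|^2\le-\tfrac\alpha2\|g\|^2+K\alpha\rho^2\eta.$$

Since $c<1/2$, condition (2.5) holds when $\eta$ is small enough.

*Step 4: induction.* Choose $\omega$ with $1/(d-2)<\omega<\Delta$. Bernoulli's inequality gives $\lambda\le(1-\alpha)^\Delta$. On $[0,1/(1+\Delta)]$, the difference $(1-\alpha)^\omega-(1-\alpha)^\Delta$ is at least a positive multiple of $\alpha$. For small $\eta$, (4.4) thus implies

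$$\|\xi^+\|\le(1-\alpha)^\omega\|\xi\|.$$

Start with $\rho_0=1$ and $\|\xi^{(0)}\|\le\varepsilon$. As long as the assumptions of Step 2 hold,

$$\|\xi^{(i)}\|\le\varepsilon\rho_i^\omega,\qquad\eta_i\le\varepsilon+\varepsilon^{d-2},\qquad\|S^{(i+1)}-S^{(i)}\|\le K\varepsilon(\rho_i^\omega-\rho_{i+1}^\omega).$$

The second bound uses $(d-2)\omega>1$, and the third telescopes. If $\varepsilon$ and $\|S^{(0)}-\bar S\|$ are small, these assumptions hold for all $i$. Since $\rho_i\le(1-\underline\alpha)^i$, both $X_i$ and $s(X_i)$ tend to zero.

*Step 5: the flow.* Write $X=\rho\Psi(S,\xi)$ with $\rho=e^{-t}$. Since $Q\Psi=D\Psi[0,\xi]$, formula (4.3) and Lemma 4.1(b) give

$$\|\dot S\|+\|\dot\xi+\Delta\xi\|\le K\eta\|\xi\|.$$

As long as the assumptions of Step 2 hold, it follows that $\|\xi\|\le\varepsilon e^{-\omega t}$, $\eta\le\varepsilon+\varepsilon^{d-2}$ and $\|S-S(0)\|\le K\varepsilon$. They therefore hold for all time, and $X(t)\to0$. ∎

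## 4.3 Sharpness of the threshold

**Theorem 4.4 (Zero–one law).** *Let $w_j=1+j\Delta$ with $\Delta\ge0$, and let $X_0$ be given by (4.2). In every format,*

$$\lim_{n\to\infty}\mathbb P\big(X_0\in\mathcal B(0)\big)=\begin{cases}0&\text{if }\Delta\le1/(d-2),\\1&\text{if }\Delta>1/(d-2).\end{cases}$$

*Proof.* By Theorem 4.3, we may assume $(d-2)\Delta\le1$. We keep the reduction and the notation of its proof. Now $W=I+\Delta Q$, so the flow is exactly

$$\dot X=-X-\Delta QX+w_dP_XA.\tag{4.5}$$

*Step 1: positive correlation excludes the apocalypse.* Suppose that a trajectory in $\mathcal B(0)$ has $\ell:=\langle A,X\rangle>0$ at some time. Since

$$\dot\ell=w_d(\|P_XA\|^2-\ell),$$

$\ell$ remains positive. Define

$$m:=\langle X,QX\rangle>0,\qquad p:=\|QX\|^2/m\in[1,d],\qquad\chi:=d\,w_d\,\ell/m.$$

Because $QX$ is tangent and $QA=dA$, we have $\|P_XA\|\ge d\,\ell/\sqrt{pm}$. Hence (4.5) gives

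$$\frac{\dot\ell}{\ell}\ge\frac{d\,\chi}{p}-1-d\,\Delta,\qquad\frac{\dot m}{m}=2(\chi-1-\Delta p).$$

Combining these relations yields

$$\frac{\dot\chi}{\chi}\ge1+(2p-d)\Big(\Delta-\frac\chi p\Big),\qquad\frac{d}{dt}\log\frac{\ell}{\sqrt m}\ge(d-p)\Big(\frac\chi p-\Delta\Big).\tag{4.6}$$

Suppose that $\chi\le d\,\Delta$. If $p\le d/2$, then

$$\dot\chi/\chi\ge1-(d-2)(\Delta-\chi/d)\ge\chi/3.$$

If $p>d/2$, then, using $d\,\Delta\le3$,

$$\dot\chi/\chi\ge1-\Delta\,\frac{(2p-d)(d-p)}p\ge1-(3-2\sqrt2)\,d\,\Delta\ge\frac25.$$

Thus $\chi\ge d\,\Delta$ for all large $t$. By the second inequality in (4.6), $\ell/\sqrt m$ is eventually nondecreasing, so $\|P_XA\|$ stays bounded away from zero. Since $X\to0$, so does $s(X)=\|\dot X\|$. This contradicts $\int s^2\,dt<\infty$.

*Step 2: the rescaled flow.* It remains to show that $\ell$ becomes positive with probability tending to one. In the coordinates $(S,\xi)$, the metric at $\xi=0$ is

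$$\|\dot S\|^2+\sum_k\dot\xi_k^\top G_k(S)\dot\xi_k,\qquad G_k(S):=S_{(k)}S_{(k)}^\top.$$

The vector $P_\Psi A$ is the Riemannian gradient of $\Phi$. Its $S$-coordinate is therefore $O(\|\xi\|^d)$, and its $\xi_k$-coordinate is $G_k^{-1}\nabla_k\Phi+O(\|\xi\|^d)$. Here $\nabla_k$ is the gradient with respect to $\xi_k$.

Put $\varepsilon:=n^{-1/2}$ and

$$X=e^{-t}\Psi(S,\varepsilon e^{-\Delta t}z),\qquad\tau:=w_d\,\varepsilon^{d-2}\int_0^te^{(1-(d-2)\Delta)u}\,du.$$

By our assumption on $\Delta$, $\tau$ ranges over $[0,\infty)$. Uniformly for $(S,z)$ in compact sets and $\tau\ge0$, (4.5) becomes

$$S'=O(\varepsilon),\qquad z_k'=G_k(S)^{-1}\nabla_k\Phi(S,z)+O(\varepsilon).\tag{4.7}$$

The initial point converges in law to $(\bar S,z^\circ)$, where $z^\circ$ is standard Gaussian.

*Step 3: the limiting system.* Consider (4.7) with $\varepsilon=0$ and $S=\bar S$. It preserves Lebesgue measure, because $\nabla_k\Phi$ does not depend on $z_k$. It strictly increases $\Phi$ outside the critical set of this nonzero polynomial, which is null. Finally,

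$$\Big(\sum_kz_k^\top G_kz_k\Big)'=2d\,\Phi,$$

so an orbit remains bounded as long as $\Phi\le0$.

Inside any ellipsoid $\{\sum_kz_k^\top G_kz_k\le R\}$, the points whose orbit never enters $\{\Phi>0\}$ thus form a forward-invariant set of finite measure. By the Poincaré recurrence theorem, almost all of them are recurrent, hence critical. They therefore form a null set.

Almost every $z^\circ$ consequently reaches $\{\Phi>0\}$ in finite time. By Grönwall's inequality, the same holds for (4.7) when $\varepsilon$ is small and the initial point is near $(\bar S,z^\circ)$. The signs of $\Phi(S,z)$ and $\ell$ agree, so convergence in law and Step 1 complete the proof. ∎

## 4.4 The Poisson equation

Let $L_0$ be symmetric positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and use its orthonormal eigenbasis in every mode. Put

$$L:=\sum_kL_0^{[k]},\qquad A:=e_m^{\otimes d},\qquad r:=\max_kr_k.$$

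With $W=L$, the cost (4.1) is the energy of the linear system $LX=d\lambda_mA$, up to a constant. By Lemma 4.2, its only stationary point on $C$ is the solution $A$.

**Theorem 4.5.** *Suppose that $(d-2)\lambda_m>2(d-1)\lambda_r$. If the leading block of $X_0\in C$ lies in $M_0$, then $\sigma X_0$ is an interior point of $\mathcal B(0)$ for all large $\sigma$.*

The point (4.2) satisfies the assumption on $X_0$ almost surely. For the finite-difference Dirichlet Laplacian, $\lambda_m/\lambda_r\to m^2/r^2$ as $n\to\infty$. The spectral assumption then holds on fine grids whenever $m>2r$.

*Proof.* The assumption implies $m>r$ and

$$\omega:=\frac{d\lambda_r}{d-2}<\lambda_m-\lambda_r.$$

By (2.3), the flow is $\dot X=-LX+d\lambda_mP_XA$. Write $X=\sigma\Psi(e^{-tL'}S,F)$, where $L'$ is the restriction of $L$ to the leading block. Index the rows of $F_k$ by $j>r_k$, and let $\xi_k^\top$ be row $m$. Then

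$$\dot S=\mathcal E_0,\qquad(\dot F_k)_{jl}=-(\lambda_j-\lambda_l)(F_k)_{jl}+(\mathcal E_k)_{jl}\qquad(l\le r_k<j),$$

where the terms $\mathcal E_k$ come from $P_XA$.

The operator $e^{tL'}$ has norm at most $e^{d\lambda_rt}$. Its inverse acts mode by mode, so it reduces the smallest singular value of each unfolding by at most this factor. For $(S,F)$ in a compact set, Lemma 4.1(b)–(c) gives

$$\|\mathcal E_k\|\le K\sigma^{-1}e^{d\lambda_rt}\|\xi\|^{d-1}\qquad(k=0,\dots,d).$$

Fix $R>\|F(0)\|$ and a compact neighbourhood of $S(0)$ in $M_0$. As long as $S$ lies in this neighbourhood, $\|F\|\le R$ and $\|\xi\|\le Re^{-\omega t}$, the errors are at most $K\sigma^{-1}e^{-\omega t}$. Variation of constants then gives

$$\|S-S(0)\|\le\frac K\sigma,\qquad\|F\|\le\|F(0)\|+\frac K\sigma,\qquad\|\xi\|\le\Big(\|F(0)\|+\frac K\sigma\Big)e^{-\omega t}.$$

For large $\sigma$, the three conditions therefore persist for all time, and $X(t)\to0$. All estimates are uniform near $X_0$. ∎

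## 4.5 Unweighted approximation

Weights are not needed if the limit may be nonzero. The next result concerns the squared distance, which is the cost studied in [9] and [10]. Write $e_{ijk}:=e_i\otimes e_j\otimes e_k$.

**Theorem 4.6.** *Let $C\subseteq\mathbb R^{4\times4\times3}$ be the set of tensors of multilinear rank at most $(3,3,2)$, and let $M$ be the subset where equality holds. Set*

$$X_*:=e_{111}+2e_{222},\qquad A:=X_*+(1-\varepsilon)e_{333}+e_{442},\qquad f(X):=\tfrac12\|X-A\|^2.$$

*For all small $\varepsilon>0$, the point $X_*$ is not stationary and $\mathcal B(X_*)$ has nonempty interior.*

*Proof.* The line $X_*+\mathbb Re_{442}$ lies in $C$, and $\langle\nabla f(X_*),e_{442}\rangle=-1$. Hence $X_*$ is not stationary. We verify the hypotheses of Lemma 3.1, with $\varepsilon\le1/3$.

*A matrix problem.* Let $M'$ be the manifold of tensors in $\mathbb R^{3\times3\times3}$ whose third unfolding has rank two, padded with zeros. The point $X_*$ is critical for $f|_{M'}$. On a fixed-rank matrix manifold, $\mathrm{II}_{X,\nu}(V)=2\langle\nu,VX^\dagger V\rangle$, where $X^\dagger$ is the pseudoinverse. By (2.2), the Hessian of $f|_{M'}$ at $X_*$ is

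$$\|v\|^2-(1-\varepsilon)(2v_{331}v_{113}+v_{332}v_{223}).$$

It has the eigenvalue $\varepsilon$ in the direction $e_{331}+e_{113}$. All its other eigenvalues are at least $1/2$.

*A slow trajectory.* Consider

$$\gamma:=2e_{222}+\sigma\,(\cos\phi\;e_1\otimes e_1+\sin\phi\;e_3\otimes e_3)\otimes(\cos\phi\;e_1+\sin\phi\;e_3).$$

The varying block of its third unfolding is $\sigma uu^\top$ with $u=(\cos\phi,\sin\phi)$. The corresponding block of $A$ is $\operatorname{diag}(1,1-\varepsilon)$. Hence $\gamma$ solves the gradient flow on $M'$ when

$$\dot\sigma=1-\varepsilon\sin^2\phi-\sigma,\qquad\sigma\dot\phi=-\varepsilon\sin\phi\cos\phi.$$

Starting from $(\sigma,\phi)=(1,\pi/4)$, we obtain

$$1-\varepsilon\le\sigma\le1,\qquad e^{-3\varepsilon t/2}\le\tan\phi\le e^{-\varepsilon t},\qquad|1-\sigma|+|\dot\sigma|=O(e^{-2\varepsilon t}).$$

Thus $\gamma\to X_*$, and the line spanned by $\dot\gamma$ tends to $\mathbb R(e_{331}+e_{113})$. For large $t$, the Hessian of $f|_{M'}$ is at least $1/3$ on tangent vectors orthogonal to $\dot\gamma$.

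The nonzero singular values of the first two unfoldings of $\gamma$ are $2$, $\sigma\cos\phi$ and $\sigma\sin\phi$. Those of the third are $2$ and $\sigma$. Hence $\gamma(t)\in M$, and both $\delta(\gamma)$ and $\|\dot\gamma\|$ are at least a positive multiple of $e^{-3\varepsilon t/2}$.

*The remaining directions.* Near $\gamma(t)$, the manifold $M$ is parametrized by

$$\left(\begin{bmatrix}I\\\xi_1^\top\end{bmatrix},\begin{bmatrix}I\\\xi_2^\top\end{bmatrix},I\right)\cdot X',\qquad X'\in M',\quad\xi_1,\xi_2\in\mathbb R^3.$$

A tangent vector splits orthogonally as $v=v'+v''$. Here $v'$ is tangent to $M'$, and $v''$ is supported on the entries with exactly one index equal to $4$. The residual $A-\gamma$ vanishes on these entries, so $\gamma$ also solves (2.1) on $M$.

The slice $\gamma_{\cdot\,\cdot\,2}$ equals $2e_2e_2^\top$. Along a curve in $M$ with velocity $v$, the entry $(4,4,2)$ therefore has second derivative

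$$4(\dot\xi_1)_2(\dot\xi_2)_2=v_{422}v_{242}\le\tfrac12\|v''\|^2.$$

By (2.2),

$$\operatorname{Hess}f(\gamma)[v,v]\ge\operatorname{Hess}(f|_{M'})(\gamma)[v',v']+\tfrac12\|v''\|^2.$$

The two estimates of Lemma 3.1 thus hold with $\lambda=1/3$ and $\mu=3\varepsilon/2$. Since $p_0$ does not depend on $\varepsilon$, the lemma applies when $\varepsilon$ is small. ∎

# Conclusion

We asked which feasible sets allow an apocalypse to attract a positive fraction of initial points. For strongly convex costs on a cone that is smooth away from its apex, the second fundamental form decides. It is indefinite for rectangular rank-one matrices, semidefinite in the example of [10], and zero in suitable normal directions for tensors of order at least three.

For tensors, safeguards against apocalypses cannot be replaced by random initialization. In every format considered, P²GD fails with overwhelming probability on a well-conditioned problem that projected gradient descent solves from every initial point.

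These results have limits. Genericity refers to the initial point, and we do not claim that the basins survive arbitrary perturbations of the cost. The lower half of the zero–one law and Theorems 4.5 and 4.6 concern the flow only. Necessity of the curvature condition is proved only for isolated conical singularities, and its extension to general semialgebraic sets remains open.
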